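# Exponential Weight Normalization Prunes Bilinear Networks to Within a Constant Factor of the Smallest Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many hidden units survive when a two-layer bilinear network is trained on the exponential loss by gradient flow with exponential weight normalization (EWN). Take $m$ Gaussian inputs in dimension $d$, with arbitrary labels. With high probability, from almost every initialization that reaches a loss below one, all but $O(\lceil m/d\rceil)$ units converge to finite weights. These units can be deleted without changing the limiting classifier. The constant depends on neither the initial width nor the initialization scale. For random labels, every bilinear network that fits the data needs $\Omega(m/d)$ units, so EWN finds a smallest network up to a constant factor. We also show that the Euclidean max-margin solution can exceed this size by an unbounded factor.

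## 1 Introduction

An overparameterized network can fit its training set in many ways, and the optimizer decides which one is returned. For gradient methods this inductive bias is usually described by a norm. The most literal measure of simplicity, however, is the number of neurons in use.

Morwani and Ramaswamy (2022) found a parameterization that appears to respond to this measure. Under EWN, the length of each weight vector is written as $e^\alpha$. They showed that a balance between two growing nodes is then unstable, provided the gradient converges in direction. In their XOR experiment EWN kept four of twenty neurons, the least number that can fit the data. Their theory gives no count of the surviving neurons, except for a linear model with one training point.

This raises a sharper question than whether EWN is sparse: does it find a network about as small as possible? We prove that it does for bilinear networks on random data. Each unit of such a network multiplies the outputs of two linear nodes. These are the gated units without a gate nonlinearity of Dauphin et al. (2017) and Shazeer (2020), and they include matrix factorization with rank-one measurements.

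**Our Contributions.**

- We describe the limit of EWN gradient flow without assuming that weights or gradients converge. Each unit either freezes or grows like $\log t$. For almost every initialization, the growing units converge to a second-order stationary point of the sum of the logarithms of their norms, under margin constraints.
- We prove that, with high probability, every such point has $O(\lceil m/d\rceil)$ units, simultaneously for all labels. This is our main result. The classical counting arguments give $m$ or $\sqrt{2m}$.
- We show that the bound is optimal up to a constant for random labels, and that the Euclidean max-margin solution does not attain it.
- We find the leading constant in the decay of the loss. It is proportional to the number of surviving units.

## 2 Related Work

The closest work concerns inductive bias, normalization, and the size of interpolating models.

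### 2.1 Inductive Bias

Soudry et al. (2018) proved that gradient descent on separable linear problems maximizes the Euclidean margin. Lyu and Li (2020) obtained the corresponding KKT conditions for homogeneous networks. Ji and Telgarsky (2020) proved directional convergence using Łojasiewicz-type inequalities, a strategy that we also follow. Lee et al. (2016) showed that gradient descent almost surely avoids strict saddles. We need a version of this at infinity, where the loss becomes infinitely stiff.

For matrix factorization, Gunasekar et al. (2017) and Li et al. (2021) studied biases toward low nuclear norm and low rank under vanishing initialization. Jacobs and Montúfar (2026) studied sparse feature learning under mirror flow, and Liang et al. (2026) studied width collapse under SGD.

### 2.2 Normalization

Salimans and Kingma (2016) introduced weight normalization and mentioned its exponential form. Wu et al. (2020) and Chou et al. (2024) showed that the standard form makes the bias of linear and diagonal models less sensitive to initialization. Morwani and Ramaswamy (2022) derived the flow equation (1) below, and an inverse relation between the weight norms and gradient norms of comparable nodes. That relation reappears here as the stationarity condition (3).

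### 2.3 Size of Interpolating Models

Barvinok (1995) and Pataki (1998) showed that $m$ linear constraints on a semidefinite matrix can be met at rank at most $\sqrt{2m}$. Jang et al. (2024) obtained the same order for low-rank adaptation. Fazel et al. (2003) proposed the log-determinant as a surrogate for rank. Nakhleh and Nowak (2025) showed that global minimizers of certain $\ell^p$ objectives are sparsest ReLU interpolants. McRae (2024) and Erba et al. (2025) studied the rank and spectrum of nuclear norm estimators in planted models.

Daniely (2020), Bubeck et al. (2020) and Montanari and Zhong (2022) proved that networks *built* with about $m/d$ neurons can memorize, up to logarithmic factors. The last of these works analyzes Khatri–Rao matrices like ours, with weights independent of the data. We know of no earlier result in which unregularized training shrinks an arbitrarily wide network to this size.

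## 3 Problem Setup

The training set consists of $m$ triples $(z_i,x_i,y_i)\in\mathbb R^{d'}\times\mathbb R^d\times\{\pm1\}$. A bilinear network of width $n$ computes
$$\Phi(z,x)=\sum_{u=1}^n(a_u^\top z)(b_u^\top x)=z^\top Nx,\qquad N=\sum_u a_ub_u^\top .$$
When $z=x$, it can represent any quadratic form. The margins are $q_i=y_i\Phi(z_i,x_i)$ and the loss is $\mathcal L=\sum_ie^{-q_i}$.

EWN writes each of $a_u$ and $b_u$ as $e^\alpha v/\|v\|$, with $\|v(0)\|=1$, and runs gradient flow on $(\alpha,v)$. By Theorem 1 of Morwani and Ramaswamy (2022), this is
$$\dot a_u=-\|a_u\|^2\nabla_{a_u}\mathcal L,\qquad \dot b_u=-\|b_u\|^2\nabla_{b_u}\mathcal L .\tag{1}$$

The ratios $\|a_u\|/\|b_u\|$ are conserved and play no role. With hats denoting unit vectors, put
$$\mu_u=\|a_u\|\|b_u\|=e^{\beta_u},\qquad\theta_u=(\hat a_u,\hat b_u),\qquad \xi=(\beta_u,\theta_u)_{u\le n}.$$
We give each $\beta_u$ the Euclidean metric and each sphere twice its round metric. Then (1) becomes $\dot\xi=-2\nabla\mathcal L$. The path up to time $t$ has length at most $\sqrt{2t\mathcal L(0)}$, so it exists for all $t\ge0$.

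For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the operator, Frobenius and nuclear norms.

## 4 Inductive Bias of Exponential Weight Normalization

This section states the results. All proofs are in the appendix.

### 4.1 Assumptions

**Data.** The $x_i$ are independent $\mathcal N(0,I_d)$ vectors, and one of the following holds.

- **(D1)** $z_i=x_i$ for all $i$.
- **(D2)** Conditionally on $(z_1,\dots,z_m)$, the tuple $(x_1,\dots,x_m)$ has a density.

Case (D2) allows any $z_i$ that are independent of the $x_i$, such as task indicators or a second view. It also allows $z_i=\phi(x_i)$ plus arbitrarily small Gaussian noise, for any fixed feature map $\phi$. The labels may depend on the inputs in any way.

**Trajectory.** We use only the separation assumption of Lyu and Li (2020) and Morwani and Ramaswamy (2022).

- **(A1)** $\mathcal L(t_0)<1$ for some $t_0$.

Wide random networks satisfy it.

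**Proposition 1.** *Fix data that some bilinear network classifies correctly. Draw all initial weights independently from $\mathcal N(0,\sigma_n^2)$, where $n^{-1/2}\ll\sigma_n\le n^{-1/4}$. Then (A1) holds with probability tending to one as $n\to\infty$.*

Under (D1) this applies to every labeling when $m\le d(d+1)/2$, because the $x_ix_i^\top$ are then almost surely linearly independent.

### 4.2 Asymptotic Form of the Weights

A configuration of $k$ units is a tuple $\omega=(\rho_u,\hat a_u,\hat b_u)_{u\le k}$, and we write $r_u=e^{\rho_u}$. Consider the problem
$$\text{minimize }\ E(\omega)=\frac1k\sum_u\log r_u\quad\text{subject to}\quad Q_i(\omega):=y_i\sum_ur_u(\hat a_u^\top z_i)(\hat b_u^\top x_i)\ge1\ \text{ for all }i.\tag{2}$$
Let $I=\{i:Q_i=1\}$ be the set of support vectors. A feasible point is a *KKT point* if $\nabla E=\sum_i\lambda_i\nabla Q_i$ for some $\lambda\ge0$ supported on $I$. With $S=\sum_i\lambda_iy_iz_ix_i^\top$, this condition reads
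$$S\hat b_u=\frac{\hat a_u}{kr_u},\qquad S^\top\hat a_u=\frac{\hat b_u}{kr_u}.\tag{3}$$
We call a KKT point *stable* if $\nabla^2(E-\sum_i\lambda_iQ_i)$ is positive semidefinite on $\ker dQ_I$.

**Theorem 2.** *Almost surely over the inputs, the following holds for all labels and widths. Every trajectory satisfying (A1) has a nonempty set $\mathcal K$ of surviving units, of size $k$, such that:*

1. *For $u\notin\mathcal K$, the weights $a_u(t)$ and $b_u(t)$ converge to finite limits.*
2. *For $u\in\mathcal K$, the directions $\hat a_u(t),\hat b_u(t)$ converge and $\mu_u(t)/\log t\to r_u\in(0,\infty)$. These limits form a KKT point of (2).*
3. *Outside a Lebesgue null set of initializations, this KKT point is stable.*

Deleting the units outside $\mathcal K$ therefore leaves $\lim N(t)/\log t$ unchanged. For large $t$, the pruned network classifies the training set correctly. The next result shows that the survivors form a singular value decomposition of the limit.

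**Proposition 3.** *Almost surely, every stable KKT point of (2) has the following properties.*

1. *The $\hat a_u$ are orthonormal, the $\hat b_u$ are orthonormal, and the $r_u$ are distinct. In particular $k\le d$.*
2. *Choose any $\ell$ units. Let $U$ and $V$ have their $\hat a_u$ and $\hat b_u$ as columns, and put $D=\operatorname{diag}(r_u)$ and $\eta_i=DU^\top z_i$. If $\Gamma\in\mathbb R^{d\times\ell}$ satisfies $x_i^\top\Gamma\eta_i=0$ for all $i\in I$, then*
$$\operatorname{tr}\big((V^\top\Gamma)^2\big)\le\|\Gamma-VV^\top\Gamma\|_F^2 .\tag{4}$$

### 4.3 The Number of Surviving Units

We now state the main theorem.

**Theorem 4.** *There are universal constants $C,c>0$ such that the following holds with probability at least $1-Ce^{-cd}$ over the inputs. For every labeling, every width, and almost every initialization satisfying (A1), the number of surviving units obeys*
$$k\le C\left\lceil\frac md\right\rceil\qquad\text{and}\qquad\frac{|I|}{d+d'}\le k\le C\left(\frac{|I|}d+\log(m+1)\right).$$
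*The same bounds hold at every stable KKT point of (2).*

When $d'=d\le m$, the first bound says that $O(m)$ parameters survive. The second describes the dependence on the labels. Up to an additive $O(d\log m)$, the number of surviving parameters is of the same order as the number of support vectors.

**Corollary 5.** *Suppose $d'\le d$ and the labels are independent uniform signs, independent of the inputs. Let $k_{\min}$ be the least width of a bilinear network that classifies the data correctly. With probability at least $1-Ce^{-cd}$, for every width and almost every initialization satisfying (A1),*
$$k_{\min}\le k\le C\,k_{\min},$$
*where $C,c>0$ are universal.*

### 4.4 Comparison with the Euclidean Bias

The Euclidean max-margin problem minimizes $\sum_u(\|a_u\|^2+\|b_u\|^2)$ subject to $q_i\ge1$. For $n\ge d$, it is equivalent to minimizing $\|N\|_*$ (Srebro et al., 2004). The nuclear norm also favors low rank, but not as strongly.

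**Proposition 6.** *Let $z_i,x_i$ be independent $\mathcal N(0,I_d)$ vectors, with labels independent of them. Let $d\to\infty$ with $m/d\to\infty$ and $m\log d=o(d^2)$. Let $k_*$ be the least rank of a minimizer of $\|N\|_*$ subject to $y_iz_i^\top Nx_i\ge1$. Then $k_*/(m/d)\to\infty$ in probability.*

So no merging of units can bring the Euclidean max-margin predictor down to the size that EWN reaches.

## 5 Convergence Rates

Under further trajectory assumptions, Morwani and Ramaswamy (2022) obtained the order $1/(t\log^2t)$ for the EWN loss. In our setting the leading constant counts the survivors.

**Proposition 7.** *Every trajectory in Theorem 2 satisfies $\mathcal L(t)\sim k/(2t\log^2t)$.*

The frozen units contribute a fraction $O(1/\log(1/\mathcal L))$ of the predictor. This slow decay is consistent with the very small losses at which those authors observed a pruning advantage.

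## 6 Proof Sketch

We outline the first bound of Theorem 4. By Hadamard's inequality, stability forces the survivors to be orthogonal, and $E$ then behaves like a log-determinant. It is concave in the $k(k+1)/2$ directions $\Gamma=VW$, with $W$ symmetric, which mix the survivors among themselves. Requiring one of these directions to preserve all margins exactly gives $k\le\sqrt{2m}$. This is the Barvinok–Pataki argument.

To do better, we let the mixing disturb the margins and repair them using all $kd$ coordinates of $\Gamma$. The repair has a positive cost in (4). When $kd\gg m$, we show that it can be made much smaller than the mixing.

The difficulty is that the vectors $\eta_i$ depend on the data and can be arbitrarily ill-conditioned. We first construct a *contraction* that spreads out their directions and is the identity on most of $\mathbb R^k$. This is a constrained version of the transform of Barthe (1998) and Forster (2002). Being a contraction, it cannot enlarge the repair.

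We then show that, uniformly over all spread-out directions, the repair equations have at most about $k^2/50$ small singular values. The mixing directions are numerous enough to avoid all of them.

## 7 Conclusion

For bilinear networks on Gaussian inputs, EWN keeps $O(\lceil m/d\rceil)$ units. For random labels this is optimal up to a constant factor.

The results concern gradient flow on the exponential loss. They are asymptotic in time, and the constant has not been optimized. For structured labels we bound the width by the number of support vectors, and do not claim that it is nearly minimal. The proof uses the freedom to mix bilinear units, so it does not cover ReLU networks. Finding the optimal count for other activations, and treating gradient descent, remain open.

## References

- A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023. arXiv:2108.06312.
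- F. Barthe. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.*, 1998.
- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. NeurIPS, 2020.
- H.-H. Chou, H. Rauhut, R. Ward. Robust implicit regularization via weight normalization. *Inf. Inference*, 2024.
- A. Daniely. Memorizing Gaussians with no over-parameterization via gradient descent on neural networks. Preprint, 2020.
- Y. Dauphin, A. Fan, M. Auli, D. Grangier. Language modeling with gated convolutional networks. ICML, 2017.
- V. Erba, E. Troiani, L. Zdeborová, F. Krzakala. The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958, 2025.
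- M. Fazel, H. Hindi, S. Boyd. Log-det heuristic for matrix rank minimization with applications to Hankel and Euclidean distance matrices. ACC, 2003.
- J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 2002.
- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur, N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
- U. Jang, J. Lee, E. Ryu. LoRA training in the NTK regime has no spurious local minima. ICML, 2024.
- Z. Ji, M. Telgarsky. Directional convergence and alignment in deep learning. NeurIPS, 2020.
- J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
- Z. Li, Y. Luo, K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. ICLR, 2021.
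- S. Liang, T. Jacobs, G. Montúfar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
- S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. *Les Équations aux Dérivées Partielles*, 1963.
- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- A. McRae. Low solution rank of the matrix LASSO under RIP with consequences for rank-constrained algorithms. arXiv:2404.12828, 2024.
- A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. *Ann. Statist.*, 2022.
- D. Morwani, H. Ramaswamy. Inductive bias of gradient descent for weight normalized smooth homogeneous neural nets. ALT, 2022. arXiv:2010.12909.
- J. Nakhleh, R. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. Preprint, 2025.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
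- T. Salimans, D. Kingma. Weight normalization. NeurIPS, 2016.
- N. Shazeer. GLU variants improve Transformer. Preprint, 2020.
- D. Soudry, E. Hoffer, M. Nacson, S. Gunasekar, N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
- N. Srebro, J. Rennie, T. Jaakkola. Maximum-margin matrix factorization. NeurIPS, 2004.
- R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- X. Wu, E. Dobriban, T. Ren, S. Wu, Z. Li, S. Gunasekar, R. Ward, Q. Liu. Implicit regularization and convergence for weight normalization. NeurIPS, 2020.

---

The appendices use standard facts about semialgebraic dimension (Bochnak et al., 1998), and about nets, Gaussian matrices and Gaussian concentration (Vershynin, 2018). Constants in Appendices A and B may depend on the data, and those in Appendix B also on the trajectory. Constants in Appendix D are universal.

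## A Proof of Proposition 1

Let $S_t=\sum_ie^{-q_i}y_iz_ix_i^\top$. Pairing it with a separating matrix gives $\|S_t\|_F\ge c\mathcal L$. Define
$$\Sigma_t=\frac1n\sum_u\min(\mu_u/\sigma_n^2,1)^2\,\hat b_u\hat b_u^\top .$$
By (1),
$$-\dot{\mathcal L}\ge\sum_u\mu_u^2\|S_t\hat b_u\|^2\ge n\sigma_n^4\operatorname{tr}(S_t\Sigma_tS_t^\top).$$

By the law of large numbers, $\Sigma_0$ tends in probability to a positive multiple of the identity. Each summand of $\Sigma_t$ is Lipschitz in $(\beta_u,\theta_u)$, uniformly in $\sigma_n$. Cauchy–Schwarz and the path length bound of Section 3 give $\|\Sigma_t-\Sigma_0\|\le C\sqrt{t\mathcal L(0)/n}$.

With probability tending to one, it follows that $-\dot{\mathcal L}\ge cn\sigma_n^4\mathcal L^2$ up to time $t_1=c'n/\mathcal L(0)$. Hence $1/\mathcal L(t_1)\ge cc'n^2\sigma_n^4/\mathcal L(0)$. The initial margins have mean zero and variance $O(n\sigma_n^4)=O(1)$, so $\mathcal L(0)$ is bounded in probability. Since $n^2\sigma_n^4\to\infty$, we get $\mathcal L(t_1)\to0$ in probability. ∎

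## B Proof of Theorem 2 and Proposition 7

We use the following lemma, proved in Appendix G.

**Lemma 8.** *Almost surely, for all $k$ and all labels:*

1. *At every KKT point of (2), the gradients $\nabla Q_i$, $i\in I$, are linearly independent, and $\lambda_i>0$ for all $i\in I$.*
2. *The pair $(Q,\lambda)\in\mathbb R^m\times\mathbb R^m$ takes finitely many values on the KKT points.*
3. *At a KKT point whose $\hat b_u$ are pairwise orthogonal, the $r_u$ are distinct.*

### B.1 The Surviving Units

For $t\ge t_0$, put $F=-\log\mathcal L>0$, $G=\log F$ and $\pi_i=e^{F-q_i}$. Then $\pi$ is a probability vector. Change time by $ds=2\mathcal LF\,dt$, with $s=0$ at $t_0$, and write a prime for $d/ds$. The flow becomes
$$\xi'=\nabla G=\frac1F\sum_i\pi_i\nabla q_i .$$
The difference $\sum_i\pi_iq_i-F$ is the entropy of $\pi$. Therefore
$$1\le\sum_u\beta_u'\le1+\frac{\log m}F,\qquad G'=\|\xi'\|^2\ge\frac1n,\qquad\frac{d}{dt}e^F=2F^2G'.\tag{5}$$
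Thus $F\to\infty$ as $t\to\infty$. Moreover
$$G(s)\le C+\max_u\beta_u(s)\le C'+\sqrt{s\,(G(s)-G(0))},$$
so $s\to\infty$ as well.

Put $r_u(s)=\mu_u/F$. The speed of unit $u$ is at most $C_0r_u$, so $(\log r_u)'\le C_0r_u-1/n$. If $r_u$ ever falls below $1/(2nC_0)$, it decays exponentially from then on, and the unit converges. Let $\mathcal K$ consist of the other units. It is nonempty by (5). This proves part 1.

Let $\mathbf e$ be the vector with ones in the coordinates $\beta_u$, $u\in\mathcal K$, and zeros elsewhere. Put $R=\xi'-\mathbf e/k$ and $\omega(s)=(\log r_u,\theta_u)_{u\in\mathcal K}$. By (5) and the decay of the frozen units, there is $c>0$ with
$$\langle R,\mathbf e\rangle=O(e^{-cs}),\qquad q_i/F=Q_i(\omega)+O(e^{-cs}).$$
Consequently
$$G'=\frac1k+\|R\|^2+O(e^{-cs}),\qquad E(\omega)'=-\|R\|^2+O(e^{-cs}).\tag{6}$$
Each $\log r_u$, $u\in\mathcal K$, is bounded below. So $E$ converges to some $E^*$, the integral $\int\|R\|^2ds$ is finite, and $\omega$ stays in a compact set.

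### B.2 Convergence

Since all $r_u$ are bounded, so is $\xi'$, and
$$\nabla^2G=\frac1F\sum_i\pi_i\nabla^2q_i-\frac1F\operatorname{Cov}_\pi(\nabla q)-\nabla G\otimes\nabla G\preceq C .$$
Hence $G''=2\nabla^2G(\xi',\xi')$ is bounded above. An absolutely integrable function whose derivative is bounded above tends to zero. Applying this to $G'-1/k$ gives $G'\to1/k$ and $R\to0$.

By (5), $\frac{d}{dt}(e^F/F^2)\to2/k$. Thus $F\sim\log t$, and Proposition 7 follows.

The surviving coordinates of $R$ equal $\sum_i\pi_i\nabla Q_i-\nabla E$. Also $q_i\ge F$ and $\pi_i=e^{F-q_i}$. So every limit point of $(\omega,\pi)$ is a KKT point together with its multiplier. The set of limit points is compact and connected. By Lemma 8, they all share one vector $Q$, one set $I$ and one multiplier $\lambda$, which is positive on $I$.

For $i\in I$, the difference $q_i-F=-\log\pi_i$ is therefore bounded, and $Q_i(\omega)-1=O(e^{-cs})$. For $i\notin I$, we have $\pi_i\le e^{-c'F}$ for large $s$.

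The analytic function $\Lambda(\omega,\pi_I)=E-\sum_{i\in I}\pi_i(Q_i-1)$ equals $E^*$ on the limit set. By the gradient inequality of Łojasiewicz (1963) and compactness, there is $\vartheta\in[\frac12,1)$ such that $|\Lambda-E^*|^\vartheta\le C\|\nabla\Lambda\|$ near that set. Along the trajectory,
$$\Lambda=E+O(e^{-cs}),\qquad\|\nabla\Lambda\|\le\|R\|+O(e^{-cs}).$$
Put $\mathcal E=E-E^*+C_1e^{-cs}$ with $C_1$ large. By (6), $\mathcal E'\le-\|R\|^2-e^{-cs}$, so $\mathcal E$ decreases to zero. For large $s$,
$$\mathcal E^\vartheta\le C(\|R\|+e^{-cs/2}),\qquad\text{and hence}\qquad-(\mathcal E^{1-\vartheta})'\ge c''\|R\|.$$
So $\int\|R\|\,ds<\infty$, and $\zeta(s):=\xi(s)-s\mathbf e/k$ converges. By (6), $G-s/k$ converges too. Hence $\omega$ converges, which proves part 2.

### B.3 Stability

Fix $\mathcal K$, and start trajectories at $s=0$ from points with $\mathcal L<1$. Define
$$p_i(s,\zeta)=e^{-s/k}q_i(\zeta+s\mathbf e/k)=q_i^{\mathcal K}(\zeta)+e^{-s/k}q_i^{\mathcal K^c}(\zeta),$$
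where a superscript restricts the sum over units. Then
$$\zeta'=\frac1f\sum_i\pi_i\nabla p_i-\frac{\mathbf e}k,\qquad\pi=\operatorname{softmax}(-e^{s/k}p).$$
Here $f=e^{-s/k}F$ is a concave function of $p$ with gradient $\pi$. It lies within $e^{-s/k}\log m$ of $\min_ip_i$.

Let $(\zeta^*,\lambda)$ be the limit of $(\zeta,\pi)$ along a trajectory whose KKT point $\omega^*$ is not stable, and let $f^*=\lim f$. Near $\zeta^*$, the function $q^{\mathcal K}/f^*$ is a translate of $Q$ near $\omega^*$.

Call a solution *trapped* if $(\zeta,\pi)$ stays within $\varepsilon$ of $(\zeta^*,\lambda)$ for all $s\ge s_1$. Below, $o(\cdot)$ is uniform over trapped solutions and $s\ge s_1$, as $\varepsilon\to0$ and $s_1\to\infty$. In particular $\zeta'=o(1)$.

**The difference of two trapped solutions.** Let $\delta=\tilde\zeta-\zeta$ in normal coordinates at $\zeta^*$. We take inner products in the metric at $\zeta(s)$. By concavity, $\tilde f-f$ lies between $\langle\tilde\pi,\tilde p-p\rangle$ and $\langle\pi,\tilde p-p\rangle$. With the KKT condition, this gives $\tilde f-f=f^*\langle\mathbf e/k,\delta\rangle+o(\|\delta\|)$. Therefore
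$$\delta'=H\delta+w+o(\|\delta\|),\qquad H=\sum_i\lambda_i\nabla^2Q_i(\omega^*)-\frac{\mathbf e\mathbf e^\top}{k^2},\qquad w=\frac1f\sum_i(\tilde\pi_i-\pi_i)\nabla p_i(s,\zeta),$$
where $H$ is zero on the frozen coordinates.

Near $\zeta^*$, the $p_i$ with $i\notin I$ exceed $\min_jp_j$ by a constant. So $\pi$ differs from $\operatorname{softmax}(-e^{s/k}p_I)$ by a function of $\zeta$ with $C^1$ norm $o(1)$. We may thus use this restricted softmax in $w$.

Let $J(s)$ be the differential at $\zeta(s)$ of the vector $p_I$ with its mean subtracted. By Lemma 8 it has rank $|I|-1$, as does its limiting value $J_*$ at $\zeta^*$. Since $\tilde\pi-\pi$ sums to zero, $w\perp\ker J(s)$.

The probabilities on $I$ are bounded below, and $\log\tilde\pi-\log\pi$ equals $-e^{s/k}(\tilde p_I-p_I)$ up to a constant vector. Hence
$$\langle\tilde\pi-\pi,\tilde p_I-p_I\rangle\le-c\,e^{s/k}\operatorname{dist}(\tilde p_I-p_I,\mathbb R\mathbf 1)^2 .$$
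Now replace $ce^{s/k}$ by any fixed constant, expand $\tilde p_I-p_I$ to first order, and use $\tilde\pi-\pi=o(1)$. For every fixed $K$, we obtain
$$\langle w,\delta\rangle\le-K\|J\delta\|^2+o(\|\delta\|^2).\tag{7}$$

**An expanding cone.** The KKT condition gives $\mathbf e\perp\ker dQ_I$. Since $\omega^*$ is not stable, the compression of $H$ to $\ker J_*$ has a positive eigenvalue. Let $\mathcal U$ be its positive spectral subspace, and let $4\kappa$ be its least positive eigenvalue.

Split $\delta=\delta_1+\delta_2+\delta_3$ orthogonally. Here $\delta_1$ lies in the projection of $\mathcal U$ onto $\ker J(s)$, $\delta_2$ lies in the rest of $\ker J(s)$, and $\delta_3\perp\ker J(s)$. The metric and the three projections are within $o(1)$ of their limiting values, and their $s$-derivatives are $o(1)$.

Put $\Psi=\|\delta_1\|^2-\|\delta_2\|^2-\|\delta_3\|^2$. Taking $K$ large in (7) absorbs all terms involving $\delta_3$, so
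$$\begin{aligned}\tfrac12\Psi'&=\langle\delta_1,H\delta_1\rangle-\langle\delta_2+\delta_3,H(\delta_2+\delta_3)\rangle-\langle w,\delta\rangle+o(\|\delta\|^2)\\&\ge4\kappa\|\delta_1\|^2-\kappa\|\delta_2\|^2-o(\|\delta\|^2)\ \ge\ 2\kappa\Psi\end{aligned}$$
for small $\varepsilon$ and all large $s_1$. Since $\delta$ stays bounded, $\Psi(s_1)\le0$.

The component of $\delta(s_1)$ in $\mathcal U$ thus has length at most $0.9\|\delta(s_1)\|$. So the trapped states at time $s_1$ lie in a Lipschitz graph over $\mathcal U^\perp$, which is a null set. Flow maps are local diffeomorphisms, so the corresponding starting points also form a null set.

Countably many of the open $\varepsilon$-balls cover all limits $(\zeta^*,\lambda)$ that are not stable. A trajectory with such a limit is eventually trapped in one of them. Take the union over these balls, over integers $s_1$, and over $\mathcal K$. Pulling back by the flow (1) over integer times $t_0$ proves part 3. ∎

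## C Proof of Proposition 3

At a stable point, $E''(0)\ge0$ along every smooth curve on which $Q_I$ is constant.

**Part 1.** If $r_u\ne r_v$, then by (3) the two units belong to different singular values of $S$, and so are orthogonal. If $r_u=r_v$, then (3) gives $\hat a_u^\top\hat a_v=\hat b_u^\top\hat b_v=:\gamma$. Multiply both $[\hat a_u\ \hat a_v]$ and $[\hat b_u\ \hat b_v]$ on the right by a rotation of angle $t$. The predictor is unchanged, and $kE$ changes by $\log(1-\gamma^2\sin^22t)$. Stability forces $\gamma=0$. The $r_u$ are then distinct by Lemma 8.

**Part 2.** Put $W=V^\top\Gamma$. For an antisymmetric matrix $\Omega$, replace the chosen units by the columns of
$$A(t)=Ue^{t\Omega},\qquad B(t)=(V+t\Gamma)De^{t\Omega}.$$
Then $AB^\top=UD(V+t\Gamma)^\top$, so $Q_I$ is constant. The columns of $A$ have unit length. For $u\ne v$,
$$(B^\top B)_{uv}=t\left[r_ur_v(W_{uv}+W_{vu})+(r_u^2-r_v^2)\Omega_{uv}\right]+O(t^2).$$
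As the $r_u$ are distinct, we can choose $\Omega$ so that every bracket vanishes. The product of the diagonal entries of $B^\top B$ then equals its determinant up to $O(t^4)$. Hence
$$kE(t)=kE(0)+\tfrac12\log\det\left(I_\ell+t(W+W^\top)+t^2\Gamma^\top\Gamma\right)+O(t^4).$$
This gives $0\le kE''(0)=\|\Gamma\|_F^2-\|W\|_F^2-\operatorname{tr}(W^2)$, which is (4). ∎

## D Proof of Theorem 4

The conditions $x_i^\top\Gamma\eta_i=0$ are scale invariant, so in this appendix we take $x_i\sim\mathcal N(0,I_d/d)$. For $\eta\in\mathbb R^{m\times k}$ with rows $\eta_i$, define
$$Y_\eta:\mathbb R^{d\times k}\to\mathbb R^m,\qquad Y_\eta\Gamma=(x_i^\top\Gamma\eta_i)_{i\le m}.$$
For $\tau>0$, define the norm $[\eta]=\max(\max_i\|\eta_i\|,\|\eta\|/\sqrt\tau)$. Call $\eta$ *$\tau$-spread* if its rows are unit vectors and $\eta^\top\eta\preceq\tau I_k$.

For a matrix with singular values $s_1\ge s_2\ge\cdots$, let $\|\cdot\|_{(h)}=(h^{-1}\sum_{j\le h}s_j^2)^{1/2}$. This is a norm, bounded by both $\|\cdot\|$ and $h^{-1/2}\|\cdot\|_F$.

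The next two lemmas are proved in Appendix G.

**Lemma 9.** *Let $m\ge k$ and $\tau>m/k$. Suppose every $k$ of the $\eta_i$ are linearly independent. Then there is a symmetric matrix $0\prec T\preceq I_k$, equal to the identity on a subspace of codimension at most $m/\tau$, such that the vectors $T\eta_i/\|T\eta_i\|$ are $\tau$-spread.*

**Lemma 10.** *Let $d\ge2$, $m\le d^2$ and $k,\tau\le d$, and fix $\eta$. If $[\eta]\le1$, then $\mathbb E\|Y_\eta\|\le C_1$. If $\eta$ is $\tau$-spread, then*
$$\mathbb E\|Y_\eta Y_\eta^\top-I_m\|\le C\left(\sqrt{\tau/d}+d^{-1/2}\log^{3/2}d\right).$$

They yield the central estimate.

**Lemma 11.** *There are $c_0,c_1,d_0>0$ such that the following holds when $d\ge d_0$, $1/c_0\le k\le d$ and $m\le c_0kd$. With probability at least $1-3e^{-c_1k^2d}$, for every $\eta\in\mathbb R^{m\times k}$ and every $V\in\mathbb R^{d\times k}$ with orthonormal columns, there are a matrix $\Gamma$ and a symmetric matrix $W$ with*
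$$Y_\eta\Gamma=0,\qquad\|W\|_F=1,\qquad\|\Gamma-VW\|_F\le\tfrac15 .$$

**Proof.** Adding points only strengthens the claim, so take $m=\lfloor c_0kd\rfloor\ge k$. Choose $\tau=c_2d$ and $d_0$ so that the second bound of Lemma 10 is at most $1/4$. We will take $c_0$ small in terms of $c_2$ and $C_1$. Put $h=\lceil k^2/100\rceil$, so that $mk\le100c_0hd$.

We define three events. Each fails with probability at most $e^{-c_1k^2d}$.

*First event.* For $[\eta]\le1$, the map $(x_i)\mapsto Y_\eta$ is 1-Lipschitz into the Frobenius norm. Gaussian concentration gives
$$\mathbb P(\|Y_\eta\|_{(h)}>C_1+1)\le e^{-hd/2}.$$
The unit ball of $[\cdot]$ has a $\frac12$-net of size at most $5^{mk}$. A union bound and linearity in $\eta$ give
$$\|Y_\eta\|_{(h)}\le C_2[\eta]\quad\text{for all }\eta,\qquad C_2=2C_1+2.\tag{8}$$

*Second event.* Put
$$\psi(Y)=\Big(\frac1h\sum_{j\le m}\big(\tfrac12-s_j(Y)\big)_+^2\Big)^{1/2}.$$
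The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\psi$ is $h^{-1/2}$-Lipschitz. For a fixed spread $\eta$, Lemma 10 and Markov's inequality show that $\psi(Y_\eta)$ has median zero. Hence $\mathbb P(\psi(Y_\eta)>\frac18)\le e^{-hd/128}$.

Take a $1/(8C_2)$-net of the spread matrices in the norm $[\cdot]$, consisting of at most $(1+16C_2)^{mk}$ spread matrices. By a union bound, $\psi\le\frac18$ at every net point.

Now let $\eta$ be any spread matrix, and let $\eta^0$ be its net point. At most $h$ singular values of $Y_{\eta^0}$ are below $\frac38$. By (8), at most $h$ singular values of $Y_{\eta-\eta^0}$ exceed $\frac18$. By Weyl's inequality,
$$\text{at most }2h\text{ of the }m\text{ singular values of }Y_\eta\text{ are below }\tfrac14 .\tag{9}$$

*Third event.* Let $X$ have rows $x_i$. The function $\sup_V\|XV\|_F$ is 1-Lipschitz in $X$, and its mean is at most $\sqrt k(1+\sqrt{m/d})\le2\sqrt{c_0}\,k$. Concentration gives
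$$\|XV\|_F\le k/200\quad\text{for all }V.\tag{10}$$

*Construction.* Assume all three events. The pair $(\Gamma,W)$ ranges over a compact set, so it suffices to treat the dense set of $\eta$ in which every $k$ rows are independent.

Take $T$ from Lemma 9. Put $\hat\eta_i=T\eta_i/\|T\eta_i\|$ and $Y=Y_{\hat\eta}$. The fixed space of $T$ has codimension at most $m/\tau\le k/2$. So the space $\mathcal W$ of symmetric matrices supported on it has dimension at least $k^2/8>3h$.

The map $W\mapsto Y(VW)$ has Hilbert–Schmidt norm at most $\|XV\|_F$. By (10), it has operator norm at most $1/20$ on a subspace of $\mathcal W$ of codimension at most $h$. We further require $Y(VW)$ to be orthogonal to the exceptional left singular vectors in (9), which imposes at most $2h$ conditions. Since $\dim\mathcal W>3h$, some $W$ with $\|W\|_F=1$ meets all these requirements.

By (9), there is $\Xi$ with $Y\Xi=Y(VW)$ and $\|\Xi\|_F\le4/20$. Set
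$$\Gamma=(VW-\Xi)T=VW-\Xi T .$$
Then $x_i^\top\Gamma\eta_i=\|T\eta_i\|\,x_i^\top(VW-\Xi)\hat\eta_i=0$. Since $T$ is a contraction, $\|\Xi T\|_F\le\frac15$. ∎

**Proof of Theorem 4.** By Theorem 2, it suffices to treat stable KKT points. These have $k\le d$, so we may assume $d\ge d_0$.

Any $\Gamma$ supplied by Lemma 11 violates (4), because
$$\operatorname{tr}\big((V^\top\Gamma)^2\big)-\|\Gamma-VV^\top\Gamma\|_F^2\ge1-\tfrac25-\tfrac1{25}>0 .$$
Let $\ell=\lceil\max(m,d)/(c_0d)\rceil$. If $\ell>d$, then $k<\ell$ already. Otherwise apply Lemma 11 with $\ell$ in place of $k$. On its event, which depends only on the $x_i$, Proposition 3 shows that no stable point has $\ell$ or more units. This is the first bound.

For the second, Lemma 8 gives $|I|\le k(d+d')$. Next apply Lemma 11 for every $\ell$ with $C\log(m+1)\le\ell\le d$, and every subset of at most $c_0\ell d$ points. There are at most $(m+1)^{c_0\ell d}\le e^{c_1\ell^2d/2}$ such subsets when $C$ is large. The total failure probability is at most $\sum_\ell3e^{-c_1\ell^2d/2}\le C'e^{-cd}$. Outside this event, $k\ge C\log(m+1)$ forces $|I|>c_0kd$. ∎

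## E Proof of Corollary 5

The survivors classify the data correctly, so $k\ge k_{\min}$. If $m<40d$, the upper bound follows from Theorem 4 and $k_{\min}\ge1$.

Otherwise, consider networks of width $\lfloor m/(40d)\rfloor$. They have $p\le m/20$ parameters, and their $m$ outputs are quadratic polynomials in these parameters. Warren (1968) showed that $m\ge p$ polynomials of degree at most $\Delta$ in $p$ variables realize at most $(4e\Delta m/p)^p$ patterns in $\{\pm1\}^m$. So such a network fits the labels with probability at most
$$(160e)^{m/20}\,2^{-m}\le e^{-m/3}.$$
Outside this event $k_{\min}\ge m/(40d)$, and Theorem 4 completes the proof. ∎

## F Proof of Proposition 6

Absorb the labels into the $z_i$. Let $Z$ and $X$ have rows $z_i$ and $x_i$, and put $S(\lambda)=\sum_i\lambda_iz_ix_i^\top$. The problem is almost surely feasible. Its dual maximizes $\|\lambda\|_1$ over $\lambda\ge0$ with $\|S(\lambda)\|\le1$, and has the same value.

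Conditionally on $Z$, the matrix $S(\lambda)$ has the law of $(\sum_i\lambda_i^2z_iz_i^\top)^{1/2}\mathsf G$, where $\mathsf G$ is a standard Gaussian $d\times d$ matrix. The estimates below hold with probability tending to one. We use $\|Z\|\sim\|X\|\sim\sqrt m$, and $\|z_i\|^2\sim d$ uniformly in $i$.

**Step 1: two bounds.** Since $\|S(\mathbf 1)\|\le(2+o(1))\sqrt{md}$, the optimal value is at least $(\frac12-o(1))\sqrt{m/d}$.

Lemma 10, with $\eta_i=z_i/\|z_i\|$ and $\tau=2m/d$, gives $\|S(\lambda)\|_F\ge d\|\lambda\|_2/2$ for all $\lambda$. So every dual feasible point has $\|\lambda\|_2\le2/\sqrt d$.

**Step 2: almost all constraints are tight.** Fix a large $K$ and a small $\varepsilon>0$, and put $\bar\lambda_i=\min(\lambda_i,K/\sqrt{md})$. We claim that every dual feasible point has
$$\|\bar\lambda\|_2<(\tfrac12+\varepsilon)/\sqrt d .\tag{11}$$

Fix $\lambda\ge0$ violating (11), and put $\Sigma=\sum_i\bar\lambda_i^2z_iz_i^\top$. Then $\operatorname{tr}\Sigma\ge(\frac12+\varepsilon)^2-o(1)$ and $\|\Sigma\|\le2K^2/d$. Moreover $\|S(\lambda)\|$ stochastically dominates $\|\Sigma^{1/2}\mathsf G\|_{(h)}$, where we take $h=\lceil\delta d\rceil$.

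The function $\Sigma\mapsto\mathbb E\|\Sigma^{1/2}\mathsf G\|_{(h)}^2$ is convex and invariant under orthogonal conjugation. By Jensen's inequality and the quarter-circle law, for a small fixed $\delta$,
$$\mathbb E\|\Sigma^{1/2}\mathsf G\|_{(h)}^2\ge\frac{\operatorname{tr}\Sigma}d\,\mathbb E\|\mathsf G\|_{(h)}^2\ge(1+\tfrac32\varepsilon)^2 .$$
The Lipschitz constant of $\mathsf G\mapsto\|\Sigma^{1/2}\mathsf G\|_{(h)}$ is $O(1/d)$. So $\mathbb P(\|S(\lambda)\|\le1+\varepsilon\mid Z)\le e^{-cd^2}$.

The violators with $\|\lambda\|_2\le2/\sqrt d$ have a $d^{-3}$-net of size $e^{O(m\log d)}=e^{o(d^2)}$. The map $S$ is $2m$-Lipschitz. A union bound proves (11).

By Step 1, $\|\lambda-\bar\lambda\|_1\le\|\lambda\|_2^2\sqrt{md}/K\le(4/K)\sqrt{m/d}$. For a dual optimum, Cauchy–Schwarz now gives
$$|\operatorname{supp}\lambda|\ge\frac{\|\bar\lambda\|_1^2}{\|\bar\lambda\|_2^2}\ge m\left(\frac{\frac12-4/K-o(1)}{\frac12+\varepsilon}\right)^2 .$$
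Since $K$ and $\varepsilon$ are arbitrary, complementary slackness shows that only $o(m)$ constraints are slack at some minimizer.

**Step 3: adding a point.** Apply Step 2 to $m+1$ points. By exchangeability, the last constraint is slack at some minimizer with probability $o(1)$.

Let $N$ be a minimizer for the first $m$ points with the largest Frobenius norm. If $z_{m+1}^\top Nx_{m+1}>1$, then $N$ is also a minimizer for all $m+1$ points, and the last constraint is slack.

On the event $\|N\|_F\ge\varepsilon$, this has conditional probability at least $c(\varepsilon)>0$. Indeed, $\|N^\top z_{m+1}\|\ge\|N\|_F/2$ with constant probability by the Paley–Zygmund inequality, and the margin is Gaussian given $z_{m+1}$.

Hence $\|N\|_F\to0$ in probability. Every minimizer has rank at least $\|N\|_*^2/\|N\|_F^2$, and $\|N\|_*^2\ge(\frac14-o(1))m/d$ by Step 1. ∎

## G Lemma Proofs

### G.1 Proof of Lemma 8

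There are countably many choices of $k$ and labels, so fix one. Under (D2), also fix the $z_i$. It suffices to prove the claims for Lebesgue almost every $x$.

Let $N=\sum_ur_u\hat a_u\hat b_u^\top$. Under (D1), put $\nu=2$ and $M=(N+N^\top)/2$. Under (D2), put $\nu=1$ and $M=N$. In both cases $Q_i=y_iz_i^\top Mx_i$ is homogeneous of degree $\nu$ in $x_i$.

**Linear independence.** Fix a nonempty set $I$. Replacing $x_i$ by $t_ix_i$ turns the equations $Q_i=1$ into $Q_i=t_i^{-\nu}$. By Sard's theorem, $(t_i^{-\nu})_{i\in I}$ is a regular value of $Q_I$ for almost all positive $t_i$. Fubini's theorem in polar coordinates gives the claim.

**Finiteness and positivity.** Let $\mathcal Z$ be the semialgebraic set of tuples $(x_I,r,\theta,\lambda_I)$ with $\lambda_I>0$, $Q_I=\mathbf 1$ and (3). Put
$$g_i=\lambda_i\nabla_{x_i}Q_i=\nu\lambda_iy_iM^\top z_i .$$
On each smooth stratum of $\mathcal Z$, stationarity gives
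$$0=\sum_{i\in I}\lambda_i\,dQ_i=dE+\sum_{i\in I}g_i\cdot dx_i .$$
Taking the exterior derivative gives $\sum_idg_i\wedge dx_i=0$. So the differential of the map to $(x_I,g)$ has an isotropic image in a symplectic space of dimension $2|I|d$. The set of pairs $(x_I,g)$ therefore has dimension at most $|I|d$.

Such a pair determines $\lambda_i=g_i^\top x_i/\nu$ and the vectors $M^\top z_i$, $i\in I$. It then determines $M$, because by (3) the columns of $M$ lie in the span of these $z_i$. So for almost every $x_I$, only finitely many pairs $(\lambda_I,M)$ occur.

For each such $M$ and each $j\notin I$, the equation $Q_j=1$ holds only on a null set of $x_j$. Taking $I=\operatorname{supp}\lambda$ proves parts 1 and 2.

**Distinct norms.** Put $\tilde x_i=\lambda_i^{1/\nu}x_i$, so that $S$ is a function of $\tilde x$. By the preceding step, the set $\mathcal D$ of pairs $(\tilde x,M)$ arising from $\mathcal Z$ has dimension at most $|I|d$. Such a pair determines $x_I$, since $\lambda_i$ is the value of $Q_i$ at the input $\tilde x_i$. The fiber of $\mathcal D$ over $\tilde x$ consists of the matrices $M$ of all solutions of (3) for which these values are positive.

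Call a configuration *tied* if its $\hat b_u$ are orthogonal and two of its $r_u$ coincide. We show that, in every fiber containing one, the matrices of tied configurations have smaller dimension than the fiber. They then form a subset of $\mathcal D$ of dimension less than $|I|d$, whose image in the space of $x_I$ is null.

Fix $\tilde x$ and a tied configuration. By (3), the tuple $(r_u)$ has finitely many possible values, so we may fix it too. The solutions of (3) are parameterized by a product of spheres, with each $\hat b_u$ ranging over its singular subspace. Zero-dimensional spheres do not affect $M$, so we may take this product to be connected.

The map to $M$ is analytic. Its image therefore has an irreducible Zariski closure $\mathcal V$, and every nonempty open subset has an image of dimension $\dim\mathcal V$. Positivity is an open condition, so the fiber has dimension at least $\dim\mathcal V$.

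Suppose exactly $j\ge2$ units share the singular value $\sigma$, and let $P=\sum\hat b_u\hat b_u^\top$ over these units. Under (D2), put $P_+=P$ and $P_-=0$. Under (D1), let $P_\pm$ be the compressions of $P$ to the eigenspaces of $S$ for $\pm\sigma$. In both cases, (3) shows that $P_\pm$ are linear functions of $M$.

If the $\hat b_u$ are orthogonal, then $P^2=P$, and hence
$$\operatorname{tr}(P_+-P_+^2)=\operatorname{tr}(P_--P_-^2).$$
This identity fails when all $j$ vectors equal a single vector, chosen under (D1) to be an eigenvector of $S$. So the tied matrices lie in a proper subvariety of $\mathcal V$, which has smaller dimension. ∎

### G.2 Proof of Lemma 9

Minimize
$$\varphi(P)=\sum_i\log(\eta_i^\top P\eta_i)-\tau\log\det P\qquad\text{over }0\prec P\preceq I_k .$$
For each set $J$ of $k$ indices, Hadamard's inequality gives $\prod_{i\in J}\eta_i^\top P\eta_i\ge\det(\eta_J)^2\det P$. Averaging the logarithms over $J$ yields
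$$\varphi(P)\ge(\tau-m/k)\log(1/\det P)-C(\eta).$$
So the minimum is attained at some $P\succ0$.

Put $T=P^{1/2}$, $\hat\eta_i=T\eta_i/\|T\eta_i\|$ and $\Sigma=\sum_i\hat\eta_i\hat\eta_i^\top$. The derivative of $\varphi(T(I_k+tB)T)$ at $t=0$ is $\operatorname{tr}((\Sigma-\tau I_k)B)$. It is nonnegative in every feasible direction $B$.

Every $B\preceq0$ is feasible, so $\Sigma\preceq\tau I_k$. The spectral projection $\Pi$ of $T$ onto its eigenvalues below one is also feasible. Hence $\tau\operatorname{rank}\Pi\le\operatorname{tr}(\Sigma\Pi)\le m$. ∎

### G.3 Proof of Lemma 10

We use the following consequence of Corollary 2.2 and Lemma 2.5 of Bandeira et al. (2023). Let $M$ be a matrix with centered jointly Gaussian entries and at most $n_0\ge2$ rows and columns. Then
$$\mathbb E\|M\|\le C\left(\sigma+v\log^{3/2}n_0\right).\tag{12}$$
Here $\sigma^2=\max(\|\mathbb EMM^\top\|,\|\mathbb EM^\top M\|)$, and $v^2$ is the operator norm of the covariance matrix of the entries.

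The rows of $Y=Y_\eta$ are the independent vectors $x_i\otimes\eta_i$. If $[\eta]\le1$, then
$$\mathbb EYY^\top\preceq I_m,\qquad\|\mathbb EY^\top Y\|=\|\eta\|^2/d\le\tau/d,\qquad v^2\le1/d .$$
So (12) gives the first bound.

Now let $\eta$ be spread. The diagonal entries of $YY^\top$ are the $\|x_i\|^2$, and $\mathbb E\max_i\big|\|x_i\|^2-1\big|\le C\sqrt{(\log d)/d}$. The off-diagonal part is four times the average, over all $J\subseteq\{1,\dots,m\}$, of the block $M=Y_JY_{J^c}^\top$ padded with zeros.

Condition on the rows outside $J$, and put $b=\|Y_{J^c}\|$. Then $M$ has independent centered Gaussian rows, with $M_{ij}=(x_i^\top x_j)(\eta_i^\top\eta_j)$. The matrix $\mathbb EMM^\top$ is diagonal, with entries
$$\frac1d\sum_{j\notin J}\|x_j\|^2(\eta_i^\top\eta_j)^2\le b^2\tau/d .$$
Also $\|\mathbb EM^\top M\|\le b^2\|\mathbb EY_J^\top Y_J\|\le b^2\tau/d$, and $v^2\le b^2/d$. Applying (12), and then $\mathbb Eb\le C_1$, gives the second bound. ∎
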